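\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\TPR}{\mathrm{TPR}}

\title{Distortion-Free Watermarks Need One Memory State per Response\\ to Beat the Birthday Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distortion-free language model (LM) watermark preserves the distribution of one response, but a provider serves many responses with the same secret key. Wu et al.\ (2024) proved that a watermark that reuses its key, and remembers nothing between responses, can preserve their joint distribution exactly only by carrying no signal. We determine what is possible for every amount of memory and every tolerance for bias. Consider $N$ responses from a distribution $P$, a generator with $S$ memory states and an arbitrary key, false positive rate $\alpha$, and joint bias $\varepsilon$ in total variation. With $\Lambda(u)=P\{x:P(x)\le u\}$, the optimal true positive rate is
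\[
\varepsilon\,\Lambda(\alpha)+(1-\varepsilon)\min\Big\{\Lambda\Big(\frac{\alpha}{N}\Big),\ \Lambda\Big(\frac{\alpha\varepsilon}{N^2}\Big)+\frac SN\Big\}.
\]
For small $\alpha$ and large $N$, this formula holds to any prescribed additive accuracy, up to constant factors in the arguments of $\Lambda$, uniformly in $P$, $S$ and $\varepsilon$. Beyond the birthday bound, each memory state therefore pays for one watermarked response, and a counter is an optimal use of memory. We also determine the optimum when memory is unlimited but erased between requests. A watermark with a model-agnostic detector attains both optima. The main tool is a birthday inequality for arbitrary finite-state sources.
\end{abstract}

\section{Introduction}

Watermarking lets a provider recognize the output of its language model by correlating the sampled text with a secret key \citep{aaronson,kgw}. Distortion-free watermarks \citep{aaronson,cgz,kthl,hu} do this without changing the distribution of a response, averaged over the key. Many applications need more, because they sample several responses to one prompt and treat them as independent.

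\citet{wu24} call a watermark \emph{strongly distortion-free} if it preserves the joint distribution of any number of responses. Their main result (Theorem 4.10 and Corollary 4.11) says that when watermark keys collide, such a watermark has zero strength. They leave open whether a key sampler of infinite volume could escape this conclusion.

That theorem concerns zero bias and a generator with no memory. If either condition is relaxed, watermarking becomes possible. A generator can draw keys at random from a pool, which causes little bias until the birthday bound is reached. It can also step through the pool with a counter, which causes no bias but takes one state per response \citep{kthl}. A general generator has many more options. It can store a hash of its earlier responses, or let its state wander at random among overlapping pools. This raises the question of whether a small memory, used well, can do the work of a large counter.

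We prove that it cannot, and we find the optimal detection rate for every memory size. Our contributions are the following.
\begin{itemize}
\item We extend the theorem of \citet{wu24} to generators with $S$ states and arbitrary keys. A strongly distortion-free watermark has average strength at most $s+\sqrt{(s/2)\log(e/s)}$ over $N$ responses, where $s=(S-1)/N$ (Theorem~\ref{thm:exact}). Their impossibility result is the case $S=1$.
\item We determine the trade-off among detection rate, bias and memory for every response distribution, with matching bounds and the sharp coefficient $1$ on $S/N$ (Theorem~\ref{thm:main}). The same theorem covers generators whose memory is erased between requests. The upper bound rests on a birthday inequality for finite-state sources (Theorem~\ref{thm:birthday}).
\item We show that a combination of a counter and a key pool attains the trade-off. Its detector needs neither the model nor the prompt, and its bias guarantee holds for adaptively chosen prompts (Theorem~\ref{thm:construction}).
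\end{itemize}

\section{Related Work}

\textbf{Impossibility under repeated queries.} The closest results are those of \citet{wu24} and of \citet[Theorem 4.1]{wu25}, who prove the impossibility for whole responses that are sampled independently under a fixed key. Earlier, \citet{cgz} showed that undetectability cannot hold against unbounded adversaries, or when low-entropy responses are watermarked. To our knowledge, no previous result bounds detection power in terms of the generator's memory.

\textbf{Watermarks for multiple generations.} \citet[Section 2.2]{kthl} observe that a key sequence supports linearly many responses with a stateful generator, and about the square root of that number with random shifts. The same contrast appears between the stateful and stateless stegosystems of \citet{dedic}. \citet{hu} and \citet{synthid} avoid collisions by recording the contexts already used. \citet{solo} keep such a record for the duration of one request, compare it with key pools, and bound the bias by the probability of a key collision. Counters, pools and the collision bound all come from this line of work, which analyzes particular schemes. Our upper bounds apply to all schemes.

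\textbf{Optimal watermarks.} For a single response, \citet{huang} and \citet{he} determine the optimal power at a given false positive rate and distortion. We study the joint distribution of $N$ responses. Our test for bias is a weighted form of the collision count of \citet{gr}.

\section{Preliminary}

\textbf{Notations.} Let $\cV$ be the countable set of complete responses. A prompt determines a distribution $P$ on $\cV$. The generator answers this prompt repeatedly, with responses $X_1,X_2,\dots$. Logarithms are natural, and $z_+=\max\{z,0\}$. We write
\[
\Lambda(u)=P\{x:P(x)\le u\}
\]
for the probability that a response has surprisal at least $\log(1/u)$. In particular, $\Lambda(0)=0$.

\textbf{Watermark key.} The secret key $K$ is drawn once from an arbitrary probability space. Any rule for deriving watermark keys from $K$, the text and fresh randomness is part of the generator. Thus the key volume may be infinite.

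\textbf{Watermark generator.} We restrict only what the generator carries from one response to the next.

\begin{definition}[$S$-state generator]
An $S$-state generator has a set of $S$ states and an initial distribution $\pi$ on it. In state $v$, it outputs $x$ and moves to state $v'$ with probability $M_x(v,v')$. Both $\pi$ and the matrices $M_x$ are measurable functions of $K$, and the matrices may also depend on $P$.
\end{definition}

The next state may depend on the response and on the randomness that produced it. Working memory inside one response is free, so the generators analyzed by \citet{wu24} have $S=1$. A clock or a request number counts as memory.

\begin{definition}[$R$-session generator]
Let $N=RL$ with $R\ge2$. An $R$-session generator serves $R$ sessions of $L$ responses each. It has unlimited memory within a session and restarts after it. Formally, given $K$ and $P$, the sessions are independent and identically distributed.
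\end{definition}

This definition covers context histories that are reset after each batch or request.

\textbf{Watermark detector.} The detector flags the responses in a set $A_K\subseteq\cV$. It has \emph{level} $\alpha$ if $\Pr(x\in A_K)\le\alpha$ for every fixed $x$. This implies $\E P(A_K)\le\alpha$. A randomized detector is covered by adding its coins, one set per text, to the key. The detector is \emph{model-agnostic} if $K$ and $A_K$ do not depend on $P$. We measure detection, bias and strength by
\begin{gather*}
\TPR_N=\frac1N\sum_{t=1}^N\Pr(X_t\in A_K),\qquad
\Delta_N=\TV\big(\mathrm{Law}(X_{1:N}),P^{\otimes N}\big),\\
\bbD_t=\E_K\,\TV\big(\mathrm{Law}(X_t\mid K),P\big).
\end{gather*}
The quantity $\bbD_t$ is the expected total variation of \citet{wu24}, applied to response $t$.

\begin{definition}[Weakly and strongly distortion-free]
A watermark is weakly distortion-free for $P$ if each $X_t$ has law $P$. It is strongly distortion-free for $P$ if $\Delta_N=0$ for every $N$.
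\end{definition}

\section{Cost of Limited Memory for Distortion-Free Watermarks}

We first treat zero bias and then the full trade-off. Proofs of the theorems are in Appendix~\ref{app}.

\subsection{Strongly Distortion-Free Watermarks with Finite Memory}

\begin{theorem}\label{thm:exact}
Suppose that a watermark with an $S$-state generator is strongly distortion-free for $P$. For every $N\ge S$, with $s=(S-1)/N$,
\[
\frac1N\sum_{t=1}^N\bbD_t\ \le\ s+\sqrt{\frac s2\log\frac es},
\]
where the right side is $0$ when $s=0$. For a detector of level $\alpha$, the same bound holds for $\TPR_N-\alpha$.
\end{theorem}

For $S=1$ we get $\bbD_t=0$, which is the impossibility theorem of \citet{wu24}. For $S\ge2$ that conclusion is false. A counter can assign independent Gumbel keys to the first $S-1$ responses and then stop watermarking, which gives $\bbD_t=1-\sum_xP(x)^2$ for $t<S$. Hence, if $P$ is not a point mass, constant average strength over $N$ responses is possible exactly when $S=\Omega(N)$. An infinite key volume does not reduce this requirement.

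\subsection{A Birthday Inequality for Finite-State Sources}

Once bias is allowed, we need a test that can be run on $N$ responses. Flagged responses lie in a set of small probability, so they should repeat too often. The next theorem says that $S$ states can protect only about $S$ outputs from repetition.

\begin{theorem}[Finite-state birthday inequality]\label{thm:birthday}
Fix an $S$-state generator and a value of its key. Let $P$ be any distribution on $\cV$, let $A$ be a subset of its support, and let $\tau\le N$ be a stopping time. Put
\[
T=\#\{t\le\tau:X_t\in A\},\qquad
H=\E\sum_{i<t\le\tau}\ \sum_{x\in A}\frac{\one\{X_i=X_t=x\}}{P(x)}.
\]
Then $\E(T-S)_+\le5\,\big(P(A)\,H\,N^2\big)^{1/4}$.
\end{theorem}

For example, suppose the source emits symbols from an alphabet of size $d$. Take $P$ uniform and stop at the first repeat, so that $H\le d$. For $N>S$,
\[
\Pr(X_1,\dots,X_N\text{ are distinct})\le\frac{5\,(dN^2)^{1/4}}{N-S}.
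\]
So for every $\delta>0$, a repeat occurs within $(1+\delta)S+O_\delta(\sqrt d)$ steps with probability at least $1-\delta$.

The difficulty is that an output can steer the later states. Conditioning on the state path removes this dependence, but it leaves one output distribution per \emph{pair} of states, and so gives $S^2$ in place of $S$. Our proof instead splits each state's output distribution at a threshold that decreases with the number of visits. Outputs above the threshold cause collisions within one state. Outputs below it are spread out enough for a martingale bound that holds however the states are steered.

\subsection{Optimal Trade-off among Detection, Bias and Memory}

Fix $P$, $N$, $\alpha\in(0,1]$ and $\varepsilon\in[0,1]$. For $\kappa>0$ define
\[
m(\kappa)=
\begin{cases}
\min\Big\{\Lambda\Big(\dfrac{\kappa\alpha}{N}\Big),\ \Lambda\Big(\dfrac{\kappa\alpha\varepsilon}{N^2}\Big)+\dfrac SN\Big\}&\text{for $S$-state generators},\\[3mm]
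\Lambda\Big(\dfrac{\kappa\alpha\varepsilon}{NR}\Big)&\text{for $R$-session generators},
\end{cases}
\]
and let $\Phi(\kappa)=\varepsilon\Lambda(\kappa\alpha)+(1-\varepsilon)m(\kappa)$. In either class, let $\TPR^*$ be the supremum of $\TPR_N$ over all weakly distortion-free watermarks of level $\alpha$ with $\Delta_N\le\varepsilon$. Their keys and detectors may be tailored to $P$.

\begin{theorem}[Main theorem]\label{thm:main}
In both classes, for all values of the parameters and every $\kappa\ge1$,
\[
\Phi(1/\kappa)-5\kappa^{-1/2}-2N^{-1/2}\ \le\ \TPR^*\ \le\ \Phi(\kappa)+6\kappa^{-1/4}+8\alpha^{1/5}+N^{-1/2}.
\]
\end{theorem}

The factor $\kappa$ shifts the surprisal thresholds by $\log\kappa$, whatever the length of the responses. Table~\ref{tab} lists these thresholds. When the surprisal concentrates, the two bounds have the same limit.

\begin{table}[t]
\centering
\caption{Surprisal needed for reliable detection at small bias $\varepsilon$, up to an additive constant.}\label{tab}
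\medskip
\begin{tabular}{ll}
\toprule
Memory between responses & Surprisal threshold\\
\midrule
None, or any $S=o(N)$ states & $\log(1/\alpha)+2\log N+\log(1/\varepsilon)$\\
Unlimited, erased after each of $R$ sessions & $\log(1/\alpha)+\log N+\log R+\log(1/\varepsilon)$\\
Any $S\ge N$ states & $\log(1/\alpha)+\log N$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}
Let $X\sim P_n$ satisfy $-\frac1n\log P_n(X)\to h$ in probability. Let $\alpha=e^{-an}$ and $N=\lceil e^{rn}\rceil$ with $a,r>0$, and let $S/N\to\sigma\in[0,1]$. For $S$-state generators and fixed $\varepsilon>0$,
\[
\TPR^*\longrightarrow
\begin{cases}
0,&h<a,\\
\varepsilon,&a<h<a+r,\\
\varepsilon+(1-\varepsilon)\sigma,&a+r<h<a+2r,\\
1,&h>a+2r.
\end{cases}
\]
For $\varepsilon=0$, the limit is $0$ if $h<a+r$ and $\sigma$ if $h>a+r$.
\end{corollary}

To see this, take $\kappa=n$ and note that $\Lambda(e^{-cn+o(n)})$ tends to $1$ if $c<h$ and to $0$ if $c>h$. In the third regime, $\log_2N$ bits of memory give full detection, and each bit removed halves the gain over a generator with no memory.

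\textbf{Scope of the upper bound.} The proof needs only $\E P(A_K)\le\alpha$. It also needs the bias bound only for the \emph{pattern} of the responses, meaning which of them coincide and what their probabilities $P(X_t)$ are. The bias can therefore be observed without searching for the key. If weak distortion-freeness is dropped, the upper bound holds with $\varepsilon\Lambda(\kappa\alpha)$ replaced by $\varepsilon$.

\section{Attaining the Trade-off via the Counter-Pool Watermark}

The construction applies the Gumbel rule of \citet{aaronson} to whole responses. It spends a counter state only on a response that is rare enough to be detected but too likely to be served from a random pool.

A \emph{table} is a family $E=(E(x))_{x\in\cV}$ of independent exponential variables of mean $1$. For a set $\cC$ with $P(\cC)>0$, let $\mathrm{Race}(E,\cC)$ be the minimizer of $E(x)/P(x)$ over the $x\in\cC$ with $P(x)>0$.

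Fix $\kappa\ge1$ and put $\eta=\kappa^{-1/2}$. For the $S$-state version, set $R=N$, $L=1$ and $J=\min\{S-1,N\}$. For the $R$-session version, set $J=0$. Let $n_0=\lceil R^2/(\eta\varepsilon)\rceil$ and
\begin{gather*}
u_0=\frac\alpha\kappa,\qquad u_1=\frac{\alpha}{\kappa N},\qquad u_2=\frac{\alpha\varepsilon}{\kappa NR},\\
\cC_1=\{x:u_2<P(x)\le u_1\},\qquad \cC_2=\{x:0<P(x)\le u_2\}.
\end{gather*}
If $\varepsilon=0$, then $\cC_2$ is empty and the pool below is omitted.

\begin{definition}[Counter-pool watermark]
The key consists of the following independent parts:
\begin{itemize}
\item a bit $b$ with $\Pr(b=1)=(1-\eta)\varepsilon$, and a table $E_0$ with threshold $\alpha/3$;
\item counter tables $E_1,\dots,E_J$, each with threshold $\alpha/(3N)$;
\item pool tables $E_{i,l}$ for $1\le i\le n_0$ and $1\le l\le L$, each with threshold $\alpha/(3n_0L)$.
\end{itemize}
The detector flags $x$ if, for some table $E$, the entry $E(x)$ is at most that table's threshold.

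If $b=1$, the generator always outputs $\mathrm{Race}(E_0,\cV)$. If $b=0$, it starts a counter at $c=0$ and draws a fresh uniform index $i\le n_0$ for each block of $L$ responses. For response $l$ of a block, it draws a fresh pilot sample $\tilde X\sim P$ and proceeds as follows.
\begin{enumerate}
\item If $\tilde X\in\cC_2$, it outputs $\mathrm{Race}(E_{i,l},\cC_2)$.
\item If $\tilde X\in\cC_1$ and $c<J$, it increments $c$ and outputs $\mathrm{Race}(E_c,\cC_1)$.
\item Otherwise, it outputs $\tilde X$.
\end{enumerate}
\end{definition}

In the $S$-state version only $c$ is stored, so at most $S$ states are used. In the session version the blocks are the sessions. The branch $b=1$ spends the bias budget on a small chance of always giving the same answer. It is included only to match the term $\varepsilon\Lambda$ in the upper bound.

\begin{theorem}\label{thm:construction}
The counter-pool watermark has a model-agnostic detector of level $\alpha$. For every $P$, it is weakly distortion-free, satisfies $\Delta_N\le\varepsilon$, and has
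\[
\TPR_N\ge\Phi(1/\kappa)-5\kappa^{-1/2}-2N^{-1/2}.
\]
If the $N$ prompts are chosen adaptively, the transcript is still within total variation $\varepsilon$ of the unwatermarked transcript. For $\varepsilon=0$, the watermark is strongly distortion-free.
\end{theorem}

\section{Conclusion}

\textbf{Discussion and Limitations.} The results are information-theoretic, and we report no experiments. The construction ranges over whole responses, so it is not computationally efficient, and we claim no robustness to edits. The upper bound in Theorem~\ref{thm:main} is informative only for small $\alpha$ and large $N$, and we have not optimized its error terms. Theorem~\ref{thm:exact} holds for every $\alpha$, but it leaves a gap at small $s$: a counter achieves strength of order $s$, while the bound has order $\sqrt{s\log(1/s)}$.

The impossibility theorem of \citet{wu24} is the zero-memory, zero-bias endpoint of a trade-off that depends on the model only through the distribution of its surprisal. Along this trade-off, no generator does asymptotically better than a random pool for the rarest responses and a counter for the next rarest.

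\appendix
\section{Missing Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
A \emph{word} $w=x_1\cdots x_k$ is a finite sequence of responses. Write $M_w=M_{x_1}\cdots M_{x_k}$ and $P(w)=\prod_iP(x_i)$. Let $W_K(w)=\pi M_w\one$ be the probability, given $K$, that the output begins with $w$. By assumption, $\E W_K(w)=P(w)$ for every word. Call a state $v$ \emph{reachable} if $(\pi M_z)(v)>0$ for some word $z$.

\textbf{Part 1: loops are dominated by $P$.} We claim that, for almost every key,
\begin{equation}\label{eq:loop}
M_w(v,v)\le P(w)\qquad\text{for all words $w$ and all reachable $v$.}
\end{equation}
Fix words $z$ and $w$. For every state $v$ and every $n\ge1$,
\[
W_K(zw^n)\ge(\pi M_z)(v)\,M_w(v,v)^n.
\]
If $P(w)>0$, Fatou's lemma shows that $\liminf_nW_K(zw^n)/P(w)^n$ is almost surely finite. If $P(w)=0$, then $W_K(zw)=0$ almost surely. In both cases, almost surely, $M_w(v,v)\le P(w)$ for all $v$ with $(\pi M_z)(v)>0$. There are countably many pairs $(z,w)$, so \eqref{eq:loop} follows. Fix a key for which it holds.

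\textbf{Part 2: at most $S-1$ steps lie outside loops.} We use the last-exit decomposition familiar from loop-erased walks \citep{lawler}. Consider a path of states at times $0,\dots,N$, where $x_t$ is emitted between times $t-1$ and $t$. Let $v_0$ be the initial state. If the last visit to $v_i$ occurs at a time $\ell<N$, put $t_{i+1}=\ell+1$ and let $v_{i+1}$ be the state at that time. Otherwise stop.

The resulting states $v_0,\dots,v_k$ are distinct, so $k\le S-1$. The output factors as $w_0x_{t_1}w_1\cdots x_{t_k}w_k$, where the possibly empty word $w_i$ is emitted along a loop from $v_i$ to $v_i$. Summing over $I=\{t_1<\dots<t_k\}$ and the states gives
\begin{align*}
W_K(x_{1:N})&\le\sum_{|I|\le S-1}\ \sum_{v_0,\dots,v_k}\pi(v_0)\prod_{i=1}^kM_{x_{t_i}}(v_{i-1},v_i)\prod_{i=0}^kM_{w_i}(v_i,v_i)\\
&\le\sum_{|I|\le S-1}W_K(x_{t_1}\cdots x_{t_k})\prod_{t\notin I}P(x_t).
\end{align*}
The second line uses \eqref{eq:loop}, since all states in a nonzero term are reachable. Each summand in that line is a probability distribution on $\cV^N$ under which the coordinates outside $I$ are independent with law $P$. The number of summands is $B=\sum_{k\le S-1}\binom Nk$, and $\log B\le Ns\log(e/s)$.

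\textbf{Part 3: bounding the strength.} Choose sets $A_t$ such that $\Pr(X_t\in A_t\mid K)-P(A_t)$ equals $\TV(\mathrm{Law}(X_t\mid K),P)$. Put $Z=\sum_{t\le N}(\one_{A_t}(X_t)-P(A_t))$. In each summand of Part 2, bound the terms of $Z$ with $t\in I$ by $1$ and apply Hoeffding's lemma to the others. For $\lambda>0$ this gives
\[
\E[e^{\lambda Z}\mid K]\le B\exp\big(\lambda(S-1)+\lambda^2N/8\big).
\]
By Jensen's inequality, $\E[Z\mid K]\le S-1+\lambda^{-1}\log B+\lambda N/8$. The infimum over $\lambda$ is $S-1+\sqrt{(N/2)\log B}$. Averaging over $K$ and dividing by $N$ proves the first claim. The second follows from $\Pr(X_t\in A_K)\le\E P(A_K)+\bbD_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:birthday}}

\begin{proof}
Put $a=P(A)$. We may assume that $a>0$, $H<\infty$ and $S\le N$. Run the generator for all $N$ steps. Let $v_t$ be the state in which $X_t$ is produced, and let $j_t=\#\{i\le t:v_i=v_t\}$. Let $\mathcal F_{t-1}$ be the history before step $t$. It determines $v_t$, $j_t$ and the event $\{t\le\tau\}$.

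Write $Q_v$ for the output distribution in state $v$, and $Q_v(f)=\sum_xQ_v(x)f(x)$. Put $r_v(x)=Q_v(x)/P(x)$ for $x\in A$, and $r_v(x)=0$ otherwise. Conditioning each term of $H$ on $\mathcal F_{t-1}$ gives
\begin{equation}\label{eq:hazard}
H=\E\sum_{i<t\le\tau}r_{v_t}(X_i).
\end{equation}
Fix $\theta>0$. Call a step $t\le\tau$ with $X_t\in A$ \emph{concentrated} if $r_{v_t}(X_t)>\theta/j_t$, and \emph{diffuse} otherwise. Let $k_v$ be the number of concentrated steps in state $v$, and let $T_{\rm d}$ be the number of diffuse steps. Then
\begin{equation}\label{eq:split}
(T-S)_+\le\sum_v(k_v-1)_++T_{\rm d}.
\end{equation}

\textbf{Part 1: concentrated steps.} Let $n_v$ be the number of steps $t\le\tau$ in state $v$. Each pair $i<t$ of concentrated steps in state $v$ contributes more than $\theta/j_i\ge\theta/n_v$ to the sum in \eqref{eq:hazard}. Therefore
\[
\E\sum_{v:n_v>0}\frac{k_v(k_v-1)}{n_v}\le\frac{2H}{\theta}.
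\]
Since $\sum_vn_v\le N$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:conc}
\E\sum_v(k_v-1)_+\le\sqrt{2NH/\theta}.
\end{equation}

\textbf{Part 2: diffuse steps.} Define the deterministic functions $f_{v,j}=r_v\one\{r_v\le\theta/j\}$. Put $g_t=f_{v_t,j_t}$ and $g=\sum_{t\le\tau}g_t$. We use the inner product of $L^2(P)$.

On $\{t\le\tau\}$, the conditional probability that step $t$ is diffuse is $\langle g_t,1\rangle$. Hence $\E T_{\rm d}=\E\langle g,1\rangle$. Since $g$ vanishes outside $A$,
\begin{equation}\label{eq:cs}
(\E T_{\rm d})^2\le a\,\E\|g\|^2.
\end{equation}
We have $\|g_t\|^2\le\theta$ and $\langle g_i,g_t\rangle\le Q_{v_i}(g_t)$, so
\begin{equation}\label{eq:norm}
\|g\|^2\le\theta N+2\sum_{i<t\le\tau}Q_{v_i}(g_t).
\end{equation}

We next compare the last sum with \eqref{eq:hazard}. The function $g_t$ may depend on $X_i$, so we control all the functions $f_{v,j}$ at once. Fix $(v,j)$ and put $\phi=(j/\theta)f_{v,j}$, which takes values in $[0,1]$. As $e^{-z}\le1-z/2$ on $[0,1]$,
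\[
\E[e^{-\phi(X_i)}\mid\mathcal F_{i-1}]\le e^{-Q_{v_i}(\phi)/2}.
\]
Define
\[
Z_{v,j}=\max_{0\le n\le N}\ \sum_{i\le n}\Big(\tfrac12Q_{v_i}(\phi)-\phi(X_i)\Big).
\]
The exponentials of these partial sums form a nonnegative supermartingale that starts at $1$. Ville's maximal inequality gives $\Pr(Z_{v,j}\ge z)\le e^{-z}$, and hence $\E(Z_{v,j}-j)_+\le e^{-j}$.

By the definition of $Z_{v,j}$, on every sample path and for every $t$,
\[
\frac12\sum_{i<t}Q_{v_i}(g_t)\le\sum_{i<t}g_t(X_i)+\frac{\theta}{j_t}Z_{v_t,j_t}
\le\sum_{i<t}r_{v_t}(X_i)+\theta+\theta\,(Z_{v_t,j_t}-j_t)_+.
\]
The pairs $(v_t,j_t)$ are distinct for distinct $t$. Summing over $t\le\tau$ and using \eqref{eq:hazard} gives
\[
\frac12\,\E\sum_{i<t\le\tau}Q_{v_i}(g_t)\le H+\theta N+\theta S\sum_{j\ge1}e^{-j}\le H+2\theta N.
\]
By \eqref{eq:norm}, $\E\|g\|^2\le4H+9\theta N$. Then \eqref{eq:cs} gives
\begin{equation}\label{eq:diff}
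\E T_{\rm d}\le2\sqrt{aH}+3\sqrt{a\theta N}.
\end{equation}

\textbf{Part 3: choice of $\theta$.} Insert \eqref{eq:conc} and \eqref{eq:diff} into \eqref{eq:split}. If $H=0$, let $\theta\to0$. Otherwise take $\theta=\frac12\sqrt{H/a}$ and put $z=(aH/N^2)^{1/4}$. We obtain
\[
\E(T-S)_+\le N\big((2+3/\sqrt2)\,z+2z^2\big).
\]
If $z\le1/5$, this is at most $5Nz$. If $z>1/5$, then $T\le N<5Nz$. Since $5Nz=5(aHN^2)^{1/4}$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The lower bound is Theorem~\ref{thm:construction}, proved below. For the upper bound, take any admissible watermark. By maximal coupling, we can enlarge the probability space with $X'_{1:N}\sim P^{\otimes N}$ so that $\cG=\{X_{1:N}=X'_{1:N}\}$ has probability at least $1-\varepsilon$. A prime on a statistic means that it is evaluated on $X'_{1:N}$.

Let $T$ be the number of flagged responses, so that $\E T=N\,\TPR_N$. For $u\ge0$ put
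\[
C(u)=\#\{t\le N:P(X_t)\le u\},\qquad T(u)=\#\{t\le N:X_t\in A_K,\ P(X_t)>u\}.
\]
Then $T\le C(u)+T(u)$. The variable $C'(u)$ is binomial with mean $N\Lambda(u)$ and variance at most $N/4$, so
\begin{equation}\label{eq:bin}
\E(C'(u)-N\Lambda(u))_+=\E(N\Lambda(u)-C'(u))_+\le\sqrt N/4.
\end{equation}
Throughout, let $\gamma=8\alpha^{1/5}+5\kappa^{-1/4}$.

\textbf{Part 1: arbitrary memory.} Let $n_x$ be the number of occurrences of $x$ among the responses. Sums over $x$ in this part range over the support of $P$. Put $D=\sum_{x\in A_K}(n_x-1)_+$. By Cauchy--Schwarz,
\[
D^2\le P(A_K)\sum_x\frac{n_x(n_x-1)}{P(x)}.
\]
On $\cG$ the last sum equals its primed version, whose mean is $N(N-1)$. A second application of Cauchy--Schwarz gives
\begin{equation}\label{eq:repeat}
\E[D\one_\cG]\le N\sqrt\alpha.
\end{equation}
For $u>0$, the set $A_K$ has at most $P(A_K)/u$ elements of probability above $u$. Hence $T(u)\le P(A_K)/u+D$, and
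\begin{equation}\label{eq:any}
\E[T(\kappa\alpha/N)\one_\cG]\le N/\kappa+N\sqrt\alpha\le N\gamma.
\end{equation}

\textbf{Part 2: a stopped collision count.} Divide the responses into $R$ consecutive blocks of length $L$. For a session generator these are the sessions. For an $S$-state generator take $R=N$ and $L=1$. In Parts 2--4, let $u=\kappa\alpha\varepsilon/(NR)$.

Let $U_i$ be the set of responses of probability above $u$ that occur in block $i$, and put
\[
Y_r=\sum_{i<j\le r}\ \sum_{x\in U_i\cap U_j}\frac1{P(x)},\qquad y=\tfrac12N^2\alpha^{-1/5},\qquad\cB=\{Y_R\le y\}.
\]
Let $\tau$ be the first $r$ with $Y_r>y$, or $R$ if there is none. On $\cB$ we have $\tau=R$. These statistics are functions of the responses alone. Since $\Pr(x\in U_i')\le LP(x)$, we have $\E Y'_R\le\binom R2L^2\le N^2/2$. Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr(\cG\setminus\cB)\le\alpha^{1/5}.
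\end{equation}

We now bound $\bar H=\E Y_\tau$. Suppose first that $\varepsilon>0$. Let $c_x$ be the number of $i<\tau$ with $x\in U_i$. Then
\[
Y_{\tau-1}=\sum_{x:c_x\ge2}\binom{c_x}{2}\frac1{P(x)}\le y,\qquad Y_\tau-Y_{\tau-1}=\sum_{x\in U_\tau}\frac{c_x}{P(x)}.
\]
In the second sum, the terms with $c_x=1$ total at most $L/u$. The terms with $c_x\ge2$ total at most $2y$, because $c_x\le2\binom{c_x}2$ for them. So $Y_\tau\le3y+L/u$ always, while $Y_\tau\le Y_R'$ on $\cG$. Therefore
\[
\bar H\le\frac{N^2}2+\varepsilon\Big(3y+\frac Lu\Big)\le\frac{N^2}2+3y+\frac{N^2}{\kappa\alpha}.
\]
If $\varepsilon=0$, then $\Pr(\cG)=1$ and $\bar H\le N^2/2$. In both cases,
\begin{equation}\label{eq:H}
\alpha\bar H\le N^2\big(2\alpha^{4/5}+1/\kappa\big).
\end{equation}

\textbf{Part 3: $S$-state generators.} Given $K$, apply Theorem~\ref{thm:birthday} with the stopping time $\tau$ and the set $\{x\in A_K:P(x)>u\}$. The quantity $H$ of that theorem is at most $\E[Y_\tau\mid K]$. On $\cB$, its count of outputs equals $T(u)$. Averaging over $K$, by Jensen's inequality and Cauchy--Schwarz,
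\[
\E[(T(u)-S)_+\one_\cB]\le5\,\E\Big[\big(P(A_K)\,\E[Y_\tau\mid K]\,N^2\big)^{1/4}\Big]\le5(\alpha\bar HN^2)^{1/4}.
\]
With \eqref{eq:markov} and \eqref{eq:H}, this gives
\begin{equation}\label{eq:state}
\E[(T(u)-S)_+\one_\cG]\le N\alpha^{1/5}+5N\big(2\alpha^{4/5}+1/\kappa\big)^{1/4}\le N\gamma.
\end{equation}

\textbf{Part 4: $R$-session generators.} Given $K$, the sets $U_i$ are independent and identically distributed. Put $q(x)=\Pr(x\in U_1\mid K)$. For $\theta>0$, let $A^+=\{x\in A_K:q(x)>\theta P(x)\}$ and $\xi_i=|U_i\cap A^+|$. The rest of $A_K$ satisfies
\[
\E\sum_{i\le R}|U_i\cap(A_K\setminus A^+)|\le R\theta\alpha.
\]
Given $K$ and the first $j-1$ sessions, the mean of $Y_j-Y_{j-1}$ is $\sum_{i<j}\sum_{x\in U_i}q(x)/P(x)\ge\theta\sum_{i<j}\xi_i$. Hence
\[
\bar H\ge\theta\,\E\sum_{i<j\le\tau}\xi_i\ge\theta\sum_{i\le R}(R-i)\,\E[\xi_i\one_\cB]=\frac{\theta(R-1)}2\sum_{i\le R}\E[\xi_i\one_\cB].
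\]
The equality holds because $\cB$ is invariant under permutations of the sessions, so $\E[\xi_i\one_\cB]$ does not depend on $i$. As $R-1\ge R/2$,
\[
\E\Big[\one_\cB\sum_{i\le R}|U_i\cap A_K|\Big]\le\inf_{\theta>0}\Big(R\theta\alpha+\frac{4\bar H}{R\theta}\Big)=4\sqrt{\alpha\bar H}.
\]
Also $T(u)\le\sum_i|U_i\cap A_K|+D$. By \eqref{eq:repeat}, \eqref{eq:markov} and \eqref{eq:H},
\begin{equation}\label{eq:session}
\E[T(u)\one_\cG]\le N\alpha^{1/5}+N\sqrt\alpha+4N\big(2\alpha^{4/5}+1/\kappa\big)^{1/2}\le N\gamma.
\end{equation}

\textbf{Part 5: combining the bounds.} Combine $T\le C(u)+T(u)$ with \eqref{eq:bin}. For an $S$-state generator, use \eqref{eq:any} or \eqref{eq:state}, according to which term attains the minimum in $m(\kappa)$. For a session generator, use \eqref{eq:session}. In each case,
\[
\E[T\one_\cG]\le Nm(\kappa)\Pr(\cG)+N\gamma+\sqrt N/4.
\]
On $\cG^c$ we use the threshold $\kappa\alpha$. The count $T(\kappa\alpha)$ is zero unless $P(A_K)>\kappa\alpha$, so $\E T(\kappa\alpha)\le N/\kappa$. Weak distortion-freeness, which is used only here, gives $\E C(\kappa\alpha)=N\Lambda(\kappa\alpha)$. By \eqref{eq:bin},
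\[
\E[C(\kappa\alpha)\one_{\cG^c}]=N\Lambda(\kappa\alpha)-\E[C'(\kappa\alpha)\one_\cG]\le N\Lambda(\kappa\alpha)\Pr(\cG^c)+\sqrt N/4.
\]
Adding these bounds gives
\[
\TPR_N\le m(\kappa)\Pr(\cG)+\Lambda(\kappa\alpha)\Pr(\cG^c)+\gamma+\frac1\kappa+\frac1{2\sqrt N}.
\]
Since $m(\kappa)\le\Lambda(\kappa\alpha)$ and $\Pr(\cG^c)\le\varepsilon$, the first two terms total at most $\Phi(\kappa)$. The others total at most $6\kappa^{-1/4}+8\alpha^{1/5}+N^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:construction}}

\begin{proof}
We use the standard property of exponential races: $X=\mathrm{Race}(E,\cC)$ exists almost surely and has law $P(\cdot\mid\cC)$, and the minimum $E(X)/P(X)$ is exponential with rate $P(\cC)$. For $u,h>0$, the inequality $ze^{-z}\le1/e$ then gives
\begin{equation}\label{eq:race}
P(\cC)\,\Pr\big(P(X)\le u,\ E(X)>h\big)\le P(\cC)\,e^{-P(\cC)h/u}\le\frac{u}{eh}.
\end{equation}

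\textbf{Part 1: level.} The tables and thresholds do not depend on $P$. The thresholds sum to at most $\alpha$, and $\Pr(E(x)\le h)\le h$. A union bound gives level $\alpha$.

\textbf{Part 2: bias.} Draw the $R$ block indices in advance. The event that $b=1$ or that two indices agree has probability at most $(1-\eta)\varepsilon+R^2/(2n_0)\le\varepsilon$. Condition on $b=0$ and on any distinct values of the indices. Each table is then used at most once and is selected before it is read, so we may sample it at the moment of use.

Suppose the prompt at step $t$ has distribution $P_t$, possibly chosen from the past. Partition the responses into the classes $\cC_1$, $\cC_2$ and their complement, all defined from $P_t$. The pilot selects a class with its probability under $P_t$, and the output has law $P_t$ conditioned on that class. Thus the output has law $P_t$ given the past. The conditioned transcript therefore has exactly the unwatermarked law, which proves the bound $\varepsilon$. If $\varepsilon=0$, then $b=0$ and there is no pool, so the argument applies to any number of responses.

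For a fixed $P$, the bit, the pilots and the indices are independent of the tables. They determine which table and class each step uses. So each $X_t$ has law $P$ even when tables are reused, and the watermark is weakly distortion-free.

\textbf{Part 3: detection.} Given $b=1$, inequality \eqref{eq:race} with $\cC=\cV$, $u=u_0$ and $h=\alpha/3$ shows that each response is flagged with probability at least $\Lambda(u_0)-3/(e\kappa)$.

Now condition on $b=0$. A step uses the pool with probability $\Lambda(u_2)$. By \eqref{eq:race} and $n_0\le2R^2/(\eta\varepsilon)$, the probability that it uses the pool and is not flagged is at most
\[
\frac{3n_0Lu_2}{e\alpha}\le\frac{6}{e\eta\kappa}=\frac{6\eta}e.
\]
Likewise, the probability that it uses the counter and is not flagged is at most $3Nu_1/(e\alpha)\le3\eta/e$.

In the $S$-state version, put $p=\Lambda(u_1)-\Lambda(u_2)$. The number of steps that use the counter is the minimum of $J$ and a binomial variable with parameters $N$ and $p$. As in \eqref{eq:bin}, its mean is at least $\min\{S,Np\}-1-\sqrt N/4$. Moreover $\Lambda(u_2)+\min\{S/N,p\}=m(1/\kappa)$. In the session version, $\Lambda(u_2)=m(1/\kappa)$ already. In both versions, the detection rate given $b=0$ is therefore at least
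\[
m(1/\kappa)-9\eta/e-2N^{-1/2}.
\]
Finally, average over $b$. Replacing the weight $(1-\eta)\varepsilon$ by $\varepsilon$ changes the average of $\Lambda(u_0)$ and $m(1/\kappa)$ by at most $\eta$. Since $1+9/e<5$, we obtain $\TPR_N\ge\Phi(1/\kappa)-5\eta-2N^{-1/2}$.
\end{proof}

\end{document}
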